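# On a Short Proof of the Existence of Fixed Points for Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration alternates a dynamic programming step with a least-squares projection. De Farias and Van Roy proved that the resulting operator has a fixed point when actions are chosen by a softmax rule and the projection is weighted by the invariant distribution of the chosen policy. We prove their theorem from Brouwer's theorem, a one-line inequality, and a convergent subsequence. The state distribution is treated as an unknown alongside the weight vector. We never need to show that it varies continuously or stays away from zero, and we invert no matrix. The same proof covers any continuous exploration rule, and for the softmax rule it requires only one policy, rather than every policy, to induce an irreducible chain.

Key Words: Dynamic programming, approximate value iteration, temporal-difference learning, Brouwer's fixed point theorem.

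# 1 Introduction

When a dynamic program has too many states for value iteration, one can replace each iterate by its projection onto the span of a few basis functions. The resulting algorithm may have no fixed point. De Farias and Van Roy (Ref. [1], Theorem 5.1) showed that a fixed point does exist if greedy actions are replaced by softmax actions and each projection is weighted by the invariant distribution $\pi_\mu$ of the current policy $\mu$.

Besides Brouwer's theorem and an inequality of Tsitsiklis and Van Roy (Ref. [2]), their proof establishes and uses three facts:

- **(A)** The distribution $\pi_\mu$ is continuous in $\mu$.
- **(B)** The projected Bellman equation of each policy $\mu$ has a unique solution $r_\mu$, which is continuous in $\mu$.
- **(C)** The $\pi_\mu$-weighted Gram matrix of the basis functions is positive definite, uniformly in $\mu$.

From these they derive a contraction estimate for a damped iteration, and then an invariant ball. This scheme is reused in Ref. [3]. Related existence theorems for SARSA appear in Refs. [4] and [5].

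We know of two shorter routes suggested by the literature. The first applies Brouwer's theorem on the set of policies, to the approximate policy iteration map studied in Ref. [6], which sends $\mu$ to the softmax policy for $r_\mu$. This needs (A) and (B). The second shows that the mean update of temporal-difference learning (TD) points inward on a large sphere, in the manner of Meyn's Lyapunov criterion (Ref. [7]). This needs (A) and (C).

The proof in Section 3 needs none of the three facts. It applies Brouwer's theorem to the state distribution and the weights together, using a map whose continuity is evident from its formula. Section 4 confirms that the facts are not being used implicitly: it gives a problem where all three fail and the proof still applies. Section 5 draws the consequences for TD.

The individual devices have precedents. Treating a distribution as an unknown is customary in anonymous sequential games (Ref. [8]). Radial truncation comes from the standard proof of Schaefer's theorem (Ref. [9]), and rescaling large weights is familiar from stochastic approximation (Ref. [10]). The closing comparison of signs adapts Stewart's argument that weighted least-squares projections are bounded independently of the weights (Ref. [11]). Our contribution is to combine them into a proof of this theorem.

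# 2 Approximate Value Iteration with Exploration

We use the model of Ref. [1]. There is a finite state space $\mathcal S$, a finite action set $\mathcal A_x$ for each state $x$, and a discount factor $\alpha\in(0,1)$. Action $a$ at state $x$ earns the reward $g_a(x)$, and the row vector $P_a(x)$ is the distribution of the next state. A policy $\mu$ selects $a$ at $x$ with probability $\mu(x,a)$. Its reward vector $g_\mu$ and transition matrix $P_\mu$ have rows

$$g_\mu(x)=\sum_{a\in\mathcal A_x}\mu(x,a)g_a(x),\qquad P_\mu(x)=\sum_{a\in\mathcal A_x}\mu(x,a)P_a(x).$$

As in Ref. [1], every $P_\mu$ is assumed irreducible and aperiodic, and $\pi_\mu$ denotes its unique invariant distribution, which is positive. For us, this assumption serves only to define the operator $H_\delta$ below.

Primes denote transposes, and $\Delta$ is the set of probability vectors on $\mathcal S$. For $\pi\in\Delta$, write

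$$\langle J,\bar J\rangle_\pi=\sum_{x\in\mathcal S}\pi(x)J(x)\bar J(x).$$

The basis functions are the columns of an $|\mathcal S|\times K$ matrix $\Phi$. Let $\Pi_\mu$ be the orthogonal projection onto their span with respect to $\langle\cdot,\cdot\rangle_{\pi_\mu}$.

For $\delta>0$ and $J\in\Re^{\mathcal S}$, the softmax, or $\delta$-greedy, policy is

$$\mu_J^\delta(x,a)=\frac{\exp[(g_a(x)+\alpha P_a(x)J)/\delta]}{\sum_{b\in\mathcal A_x}\exp[(g_b(x)+\alpha P_b(x)J)/\delta]}.$$

Approximate value iteration with exploration iterates the operator

$$H_\delta J=\Pi_\mu(g_\mu+\alpha P_\mu J),\qquad\text{where }\mu=\mu^\delta_J.$$

# 3 Existence of Fixed Points

The following is Theorem 5.1 of Ref. [1].

**Theorem 3.1** *The operator $H_\delta$ has a fixed point for every $\delta>0$.*

Fix $\delta$. For $r\in\Re^K$, let $g_r$ and $P_r$ be the reward vector and transition matrix of the policy $\mu^\delta_{\Phi r}$. Both are bounded, continuous functions of $r$. For $\pi\in\Delta$, put

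$$s(\pi,r)=\Phi'\,\mathrm{diag}(\pi)\,(g_r+\alpha P_r\Phi r-\Phi r).$$

This is the vector field $s_\delta$ of Ref. [1], except that $\pi$ is now a free variable. It suffices to find $(\pi,r)\in\Delta\times\Re^K$ such that

$$P_r'\pi=\pi\qquad\text{and}\qquad s(\pi,r)=0.\tag{1}$$

Indeed, the first equation says that $\pi$ is the invariant distribution of $\mu^\delta_{\Phi r}$. The second says that $g_r+\alpha P_r\Phi r-\Phi r$ is $\pi$-orthogonal to the basis functions, so $H_\delta\Phi r=\Phi r$.

## 3.1 A Preliminary Lemma

We need one standard inequality, a form of the one in Ref. [2].

**Lemma 3.1** *If $P$ is a stochastic matrix, $\pi\in\Delta$, and $P'\pi=\pi$, then $\langle J,PJ\rangle_\pi\le\langle J,J\rangle_\pi$ for all $J$.*

**Proof:** Both marginals of $\pi(x)P(x,y)$ equal $\pi$, so

$$\langle J,J\rangle_\pi-\langle J,PJ\rangle_\pi=\frac12\sum_{x,y}\pi(x)P(x,y)\big(J(x)-J(y)\big)^2\ge0.$$

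**q.e.d.**

## 3.2 Main Analysis

Brouwer's theorem states that a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

**Proof of Theorem 3.1:** Suppose that (1) has no solution. For each positive integer $n$, the continuous map

$$(\pi,r)\mapsto\left(P_r'\pi,\ \frac{r+s(\pi,r)}{\max\{1,\ \|r+s(\pi,r)\|_2/n\}}\right)$$

takes $\Delta\times\{r:\|r\|_2\le n\}$ into itself, so it has a fixed point $(\pi_n,r_n)$. Since $P_{r_n}'\pi_n=\pi_n$, our supposition gives $s_n:=s(\pi_n,r_n)\ne0$. The denominator at the fixed point must therefore exceed 1. Hence $\|r_n\|_2=n$, and $s_n$ is a positive multiple of $r_n$.

Pass to a subsequence along which $r_n/n$ converges to a unit vector $u$. Then $u's_n>0$ for all large $n$.

Now let $J=\Phi u$. Since $g_r$ and $P_r$ are bounded and $\Phi r_n/n\to J$,

$$\frac1n\,(g_{r_n}+\alpha P_{r_n}\Phi r_n-\Phi r_n)=\alpha P_{r_n}J-J+\epsilon_n,\qquad\text{with }\epsilon_n\to0.$$

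By Lemma 3.1,

$$\frac{u's_n}{n}=\langle J,\ \alpha P_{r_n}J-J+\epsilon_n\rangle_{\pi_n}\le\sum_{x\in\mathcal S}\pi_n(x)\Big[J(x)\epsilon_n(x)-(1-\alpha)J(x)^2\Big].$$

Each of the finitely many brackets is zero if $J(x)=0$, and is eventually negative otherwise. Thus $u's_n\le0$ for all large $n$, a contradiction. **q.e.d.**

## 3.3 Existence under Weaker Assumptions

The argument proves more than was required.

**Theorem 3.2** *Let $\mathcal S$ be a finite set, $\alpha\in(0,1)$, and $\Phi$ any $|\mathcal S|\times K$ matrix. Let $P_r$ be a stochastic matrix that is continuous in $r\in\Re^K$, and let $g_r\in\Re^{\mathcal S}$ be bounded and continuous in $r$. Then (1) has a solution in $\Delta\times\Re^K$.*

**Proof:** Section 3.2 uses no other hypotheses. **q.e.d.**

**Corollary 3.1** *Replace the assumption on the chains in Section 2 by the assumption that $P_\mu$ is irreducible for at least one policy $\mu$. Then, for every $\delta>0$, the operator $H_\delta$ is well defined and has a fixed point.*

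**Proof:** A $\delta$-greedy policy gives every action positive probability, so it permits every transition that $\mu$ permits. Its chain is therefore irreducible and has a unique invariant distribution, which is positive. Thus $H_\delta$ is defined, and a solution of (1) gives a fixed point as before. **q.e.d.**

# 4 On the Steps That Are Avoided

Facts (A)–(C) are true when every policy induces an irreducible chain. The next example, which is not needed for the proof, shows that they can all fail under the hypothesis of Corollary 3.1.

**Example 4.1** *There are two states, and at either state the action consists of choosing the next state. The reward is 1 at state 1 and 0 at state 2, whatever the action. The uniformly random policy induces an irreducible chain, so Corollary 3.1 applies for every $\Phi$.*

*If a policy leaves state 1 with probability $p>0$ and leaves state 2 with probability $q>0$, then $\pi_\mu=(q,p)'/(p+q)$. This has no limit as $(p,q)\to(0,0)$, so (A) fails. For $\Phi=(1,1)'$, the projected Bellman equation $\Phi r=\Pi_\mu(g_\mu+\alpha P_\mu\Phi r)$ has the solution*

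$$r_\mu=\frac{q}{(1-\alpha)(p+q)},$$

*so (B) fails as well.*

*Next take $\Phi=I$ and $r=(1,-t)'$. Both rows of $P_r$, and hence also its invariant distribution $\pi'$, equal $(1-p,\ p)$, where*

$$p=\frac{1}{1+\exp[\alpha(1+t)/\delta]}.$$

*The Gram matrix $\mathrm{diag}(\pi)$ tends to a singular matrix as $t\to\infty$, so (C) fails. Moreover,*

$$r's(\pi,r)=\alpha(1-p-pt)^2-pt^2\longrightarrow\alpha>0.$$

*The vector field therefore points outward somewhere on every sufficiently large sphere about the origin.*

The last calculation explains why the proof tests $s_n$ against the limiting direction $u$, rather than against $r_n$. The function $\Phi u$ vanishes at each state where $\Phi r_n$ grows more slowly than $n$, and at the remaining states the rewards are negligible. The sign can then be read off state by state, however small the probabilities $\pi_n(x)$ may be.

# 5 Stationary Points of TD and SARSA

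Ref. [1] associates TD(0) under $\delta$-greedy exploration with the differential equation

$$\dot r=s\big(\pi_{\mu^\delta_{\Phi r}},\,r\big).$$

Its stationary points are exactly the vectors $r$ that occur in solutions of (1). It therefore has a stationary point whenever some policy induces an irreducible chain.

Theorem 3.2 also covers SARSA with any policy $\mu_r$ that depends continuously on the weights. Take the state–action pairs as states, with rewards $g_a(x)$ and transition probabilities

$$P_r\big((x,a),(y,b)\big)=P_a(x,y)\,\mu_r(y,b).$$

The theorem gives a weight vector $r$ and an invariant distribution of $P_r$ under which the mean SARSA update is zero. This recovers the existence assertion of Theorem 6 of Ref. [5], without requiring the action probabilities to be Lipschitz or bounded away from zero.

Our argument concerns existence only. Fixed points need not be unique (Ref. [1], Example 6.1), and we make no claim about convergence of either algorithm. The proof also leaves two questions of its own:

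1. What explicit bound, independent of the transition probabilities, can be placed on the weights in a solution of (1)?
2. What can replace the final state-by-state comparison when the state space is infinite?

# References

[1] DE FARIAS, D.P. and VAN ROY, B., *On the Existence of Fixed Points for Approximate Value Iteration and Temporal-Difference Learning*, Journal of Optimization Theory and Applications, Vol. 105, pp. 589–608, 2000.

[2] TSITSIKLIS, J.N. and VAN ROY, B., *An Analysis of Temporal-Difference Learning with Function Approximation*, IEEE Transactions on Automatic Control, Vol. 42, pp. 674–690, 1997.

[3] ZHANG, S. and WHITESON, S., *Truncated Emphatic Temporal Difference Methods for Prediction and Control*, arXiv:2108.05338, 2021.

[4] PERKINS, T.J. and PENDRITH, M.D., *On the Existence of Fixed Points for Q-Learning and Sarsa in Partially Observable Domains*, Proceedings of the 19th International Conference on Machine Learning, pp. 490–497, 2002.

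[5] MELO, F.S., MEYN, S.P. and RIBEIRO, M.I., *An Analysis of Reinforcement Learning with Function Approximation*, arXiv:2611.10981, 2026 (corrected version of the ICML 2008 paper).

[6] PERKINS, T.J. and PRECUP, D., *A Convergent Form of Approximate Policy Iteration*, Advances in Neural Information Processing Systems, Vol. 15, 2002.

[7] MEYN, S., *Stability of Q-Learning Through Design and Optimism*, arXiv:2307.02632, 2023.

[8] JOVANOVIC, B. and ROSENTHAL, R.W., *Anonymous Sequential Games*, Journal of Mathematical Economics, Vol. 17, pp. 77–87, 1988.

[9] SCHAEFER, H., *Über die Methode der a priori-Schranken*, Mathematische Annalen, Vol. 129, pp. 415–416, 1955.

[10] BORKAR, V.S. and MEYN, S.P., *The O.D.E. Method for Convergence of Stochastic Approximation and Reinforcement Learning*, SIAM Journal on Control and Optimization, Vol. 38, pp. 447–469, 2000.

[11] STEWART, G.W., *On Scaled Projections and Pseudoinverses*, Linear Algebra and its Applications, Vol. 112, pp. 189–193, 1989.
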